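\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Cube-Root Law for the Classical and Quantum Query Complexity of Low-Temperature Path Integral Control of Lipschitz Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model predictive path integral (MPPI) control is expensive when good trajectories are rare. If the noise variance equals the temperature $\lambda$, the known query bounds for uniform sampling and for quantum amplitude estimation both grow like $e^{\Theta(1/\lambda)}$ in the worst case. We determine the true order of this exponent for Lipschitz dynamics and costs with bounded input gain, when the horizon and the number of inputs are fixed and a query returns the cost of one trajectory. Classical MPPI whose perturbations are biased by a random walk reaches normalized accuracy $\eps\ge e^{-1/\lambda}$ with $e^{O(\lambda^{-1/3})}/\eps^2$ queries. One sampling law serves all such plants, in every state dimension. Conversely, with at least $1/\lambda$ time steps, every quantum algorithm needs $e^{\Omega(\lambda^{-1/3})}$ queries in the worst case to find even the sign of the update. For H\"older costs of order $s\in(0,1]$, both bounds hold with $(2-s)/(2+s)$ in place of $1/3$. If the gain is constant and the derivatives are Lipschitz, an adaptive classical algorithm that also queries real-valued inputs reaches the same accuracy with $\mathrm{poly}(N)/\eps^2$ queries, where $N$ is the number of time steps.
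\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{ath} integral control obtains optimal inputs by reweighting noisy trajectories according to their costs~\cite{kappen05}. Model predictive path integral (MPPI) control does this online with simulated trajectories~\cite{williams18}. A temperature $\lambda$ sets the sharpness of the weights, and the theory ties it to the noise variance. As $\lambda$ decreases, the trajectories that carry the weight become exponentially unlikely, and sampling must wait for them to appear.

Das and Tanaka~\cite{dastanaka} recently posed the MPPI update as a \textit{quantum query problem}. They perturb the inputs by random signs and count the calls to an \textit{oracle} that returns the cost of a trajectory. In terms of the normalized average weight $a'$, sampling reaches accuracy $\eps$ with $O(1/(\eps^2a'))$ queries, and amplitude estimation~\cite{bhmt02} with $O(1/(\eps\sqrt{a'}))$. They note that these rates match the lower bounds for approximate counting. Neuman~\cite{neuman26} proved a sharp quadratic separation for normalized Feynman--Kac averages.

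However, these lower bounds treat the costs as an unstructured table, whereas the costs in a control problem come from a plant. Two questions therefore remain. First, how many queries does rarity cost when nearby trajectories have nearby costs, but nothing is convex or differentiable? Second, how much of that cost can a quantum algorithm remove? For Lipschitz plants on a fixed horizon, $1/a'$ can be as large as $e^{\Theta(1/\lambda)}$. This paper shows that the worst-case query complexity, at moderate accuracy, is only $e^{\Theta(\lambda^{-1/3})}$, for classical and quantum algorithms alike.

Efficient importance sampling for small noise is usually built from the model, through a subsolution or an optimal path~\cite{dupuiswang07,vew12}, or learned from earlier samples~\cite{kappenruiz16}. Mixtures of tilted laws that serve many rare events at once are known in finite dimensions~\cite{bucklew04}. In sampling-based control, low-frequency perturbations are known to work well in experiments~\cite{pinneri20,vlahov24}. To our knowledge, neither a rate for a plant-independent sampler nor a matching lower bound was known. Our contributions, all for a fixed horizon and number of inputs, are the following.

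\begin{itemize}
\item[\textbf{(C1)}] For Lipschitz dynamics with bounded gain and H\"older costs of order $s\in(0,1]$, we give one sampling law that computes the update with $e^{O(J)}/\eps^2$ classical or $e^{O(J)}/\eps$ quantum queries. Here $J=\lambda^{-(2-s)/(2+s)}$ and $\eps\ge e^{-1/\lambda}$ (Sections~\ref{sec:query} and~\ref{sec:upper}).
\item[\textbf{(C2)}] For the same class, small $\lambda$, and $N\ge1/\lambda$ time steps, we prove that every quantum algorithm needs $e^{\Omega(J)}$ cost queries in the worst case. Neither adaptivity nor quantum access changes the order of the exponent (Section~\ref{sec:lower}).
\item[\textbf{(C3)}] For constant gain and Lipschitz derivatives, we give an adaptive classical algorithm with $\mathrm{poly}(N)/\eps^2$ queries to real-valued inputs, for every $\lambda\le1$ and $\eps\ge e^{-1/\lambda}$. At a fixed horizon, this covers both examples of~\cite{dastanaka} (Sections~\ref{sec:smooth} and~\ref{sec:examples}).
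\end{itemize}

\section{Path Integral Control}\label{sec:pic}

This section recalls the update of~\cite{dastanaka} and defines the class of plants.

\subsection{MPPI update with random signs}

We consider the system $dx=f(x)\,dt+G(x)(u\,dt+\sqrt\lambda\,dB)$ with state $x\in\Rset^n$, input $u\in\Rset^m$, and standard Brownian motion $B$. The running cost is $q(x)+\frac12|u|^2$ and the terminal cost is $\phi(x)$. The noise variance equals the temperature $\lambda\in(0,1]$, which is the matching condition of path integral control. After a translation and a rescaling, the initial state is $0$ and the horizon is $1$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

For an input sequence $z=(z_0,\ldots,z_{N-1})\in\Rset^{mN}$, the Euler scheme with $x_0=0$ gives
\begin{align}
x_{k+1}&=x_k+\tfrac1Nf(x_k)+\sqrt{\lambda/N}\,G(x_k)z_k,\\
S(z)&=\phi(x_N)+\tfrac1N\textstyle\sum_{k<N}q(x_k).
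\end{align}
Let $\mu$ be the uniform law on the set $\calZ:=\{\pm1\}^{mN}$ of \emph{sign sequences}, and let $D:=|\calZ|$. With $F:=S/\lambda$ and $a:=\E_\mu e^{-F}$, the MPPI weights and update are
\begin{equation}\label{eq:update}
\omega(z):=\frac{\mu(z)e^{-F(z)}}{a},\qquad u_0:=\sqrt{\lambda N}\,\E_\omega[z_0].
\end{equation}
The bounds of~\cite{dastanaka} involve $a':=a\exp(\min_{\calZ}F)\ge a$.

\subsection{Lipschitz plants}

Fix $m$, a bound $M\ge10$, and an order $s\in(0,1]$. The positive constants $c$, $C$, $C_i$, and those in $O(\cdot)$ depend only on $m$, $M$, and $s$, and $c$ and $C$ may change from line to line. They never depend on $n$, $N$, $\lambda$, or $\eps$. The original horizon enters through $M$.

\begin{assumption}\label{as:lip}
\emph{(A1)} The maps $f$ and $G$ are $M$-Lipschitz, $|f(0)|\le M$, and $\|G(x)\|\le M$ for all $x$. \emph{(A2)} Each $\ell\in\{q,\phi\}$ is nonnegative and satisfies $\ell(0)\le M$ and
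\begin{equation*}
|\ell(x)-\ell(y)|\le M(1+|x|+|y|)^2|x-y|^s.
\end{equation*}
\end{assumption}

The case $s=1$ includes Lipschitz and quadratic costs. The parameter that governs the complexity is
\begin{equation}\label{eq:J}
J:=\lambda^{-\frac{2-s}{2+s}},\quad\text{so that}\quad(\lambda/J)^{s/2}=\lambda J.
\end{equation}
The second identity expresses a balance. Keeping the noise in a tube of radius $\sqrt{\lambda/J}$ has probability about $e^{-J}$, and $F$ varies by about $J$ across such a tube.

We use the following dimension-free martingale bound (cf.~\cite{pinelis94}). Let $Y_k=\sum_{j<k}H_jz_j$, where the matrix $H_j$ depends only on $z_0,\ldots,z_{j-1}$. Then
\begin{equation}\label{eq:mart}
\mu\Bigl(\max_k|Y_k|\ge t,\ m\sum_j\|H_j\|^2\le b^2\Bigr)\le2e^{-t^2/(2b^2)}.
\end{equation}
Indeed, convexity of $\cosh\sqrt{\cdot}$ gives $\cosh|y+d|+\cosh|y-d|\le2\cosh|y|\cosh|d|$. Hence $\cosh(\theta|Y_k|)\exp(-\frac12\theta^2m\sum_{j<k}\|H_j\|^2)$ is a supermartingale, and its maximal inequality with $\theta=t/b^2$ gives~\eqref{eq:mart}.

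By~\eqref{eq:mart} and Gronwall's inequality, $\E_\mu\max_k|x_k|^3\le C$. Thus $\E_\mu S\le C_0$, and Jensen's inequality gives
\begin{equation}\label{eq:alow}
a\ge e^{-C_0/\lambda}.
\end{equation}

\begin{remark}\label{rem:rare}
The order in~\eqref{eq:alow} is attained by the scalar integrator with $f=q=0$, $G=1$, $\phi(x)=|x-1|$, and $N\ge1/\lambda$. Here $\min_\calZ S\le\sqrt{\lambda/N}\le\lambda$ and $a\le\E_\mu e^{(x_N-1)/\lambda}\le e^{-1/(2\lambda)}$, so $a'\le e^{1-1/(2\lambda)}$. Both bounds of~\cite{dastanaka} are then exponential in $1/\lambda$.
\end{remark}

\section{Query Formulation and Sampling Law}\label{sec:query}

A classical query returns $S(z)$ for a chosen input sequence $z$, and a quantum query does so in superposition. We ignore rounding errors in $S$ and count only queries.

\begin{problem}\label{prob:update}
Given query access to $S$ and an accuracy $\eps\in(0,1]$, output $\hat u_0$ such that $\|\hat u_0-u_0\|_\infty\le\eps\sqrt{\lambda N}$ with probability at least $2/3$.
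\end{problem}

This is the update problem of~\cite{dastanaka} at fixed confidence, with the cost oracle from which their circuits are built.

\emph{Biased signs:} For $\beta\in\Rset^{mN}$, let
\begin{equation*}
\mu_\beta(z):=\mu(z)e^{\ip\beta z-\Lambda(\beta)},\qquad\Lambda(\beta):=\textstyle\sum_{k,i}\log\cosh\beta_{k,i}.
\end{equation*}
Under $\mu_\beta$, the signs are independent with means $\tanh\beta_{k,i}$. Since $\nabla^2\Lambda\preceq I$, every $\gamma\in\Rset^{mN}$ satisfies
\begin{equation}\label{eq:tilt}
\mu_{\beta+\gamma}(z)\ge\mu_\beta(z)\,e^{\ip\gamma{z-\tanh\beta}-|\gamma|^2/2}.
\end{equation}

\emph{Path norm:} For $\zeta\in\Rset^{mN}$, let $W_k(\zeta):=N^{-1/2}\sum_{j<k}\zeta_j$ and $w_k(\zeta):=\sqrt\lambda\,W_k(\zeta)$, so that $w(z)$ is the noise path that drives the plant. Define
\begin{align*}
\|\zeta\|_W^2&:=|W_N(\zeta)|^2+\tfrac1N\textstyle\sum_{k=1}^{N-1}|W_k(\zeta)|^2,\\
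\|\beta\|_*^2&:=N|\beta_{N-1}|^2+N^2\textstyle\sum_{k=1}^{N-1}|\beta_{k-1}-\beta_k|^2.
\end{align*}
Summation by parts shows that these norms are dual to each other.

\emph{Sampling law:} Let $\gamma$ be Gaussian with density proportional to $\exp(-\|\gamma\|_*^2/(2J^2))$. Thus $\gamma$ is a random walk, run backwards from $\gamma_{N-1}\sim\mathcal N(0,(J^2/N)I_m)$, with steps $\mathcal N(0,(J/N)^2I_m)$. We draw $\gamma$ and then draw the signs from $\mu_\gamma$, which gives the law
\begin{equation}\label{eq:nu}
\nu(z):=\E_\gamma[\mu_\gamma(z)].
\end{equation}
For $s=1$, the bias corresponds to a random-walk nominal input $\sqrt{\lambda N}\gamma_k$ of amplitude $\lambda^{1/6}$. The law $\nu$ does not depend on the plant. In each input channel, it is the law of a hidden Markov model with scalar state, and evaluating it takes no queries.

\emph{Estimator:} For independent samples $z^{(1)},\ldots,z^{(K)}$ from $\nu$, let $r:=\mu e^{-F}/\nu$ and
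\begin{equation}\label{eq:est}
\hat a:=\frac1K\sum_jr(z^{(j)}),\quad\hat u_0:=\frac{\sqrt{\lambda N}}{K\hat a}\sum_jr(z^{(j)})z_0^{(j)}.
\end{equation}
The following standard bound holds for any sampling law.

\begin{lemma}\label{lem:is}
Suppose that $\calZ_0\subseteq\calZ$ satisfies $\omega(\calZ_0^c)\le\eps/1000$ and $\sum_{z\in\calZ_0}\omega(z)^2/\nu(z)\le B$. If $K\ge CB/\eps^2$, then with probability at least $0.89$ we have $|\hat a-a|\le\eps a/4$ and $\|\hat u_0-u_0\|_\infty\le\eps\sqrt{\lambda N}$.
\end{lemma}

\begin{proof}
Consider the $m+1$ sample averages of $r/a=\omega/\nu$ and of $rz_{0,i}/a$. By Chebyshev's inequality, their parts from samples in $\calZ_0$ are all within $\eps/10$ of their means with probability at least $0.9$. By Markov's inequality, the remaining parts are all at most $\eps/10$ in absolute value with probability at least $0.99$. The averages are then within $\eps/4$ of $1$ and of $\E_\omega z_{0,i}$, respectively. Each ratio has error at most $(\eps/2)/(3/4)\le\eps$.
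\end{proof}

\section{Main Results}\label{sec:results}

This section analyzes the sampling law~\eqref{eq:nu}, proves that no algorithm improves the order of its exponent, and then treats smooth plants.

\subsection{Update estimation}\label{sec:upper}

We first bound the probability that biased signs keep the noise path near its mean.

\begin{lemma}\label{lem:tube}
Let $1\le P\le N/256$ be real and $\beta\in\Rset^{mN}$. With $\mu_\beta$-probability at least $8^{-m(P+1)}$, all entries of all $W_k(z-\tanh\beta)$ are at most $6/\sqrt P$ in absolute value.
\end{lemma}

\begin{proof}
The channels are independent, so let $m=1$, and put $V:=N/P$. The centered signs are bounded by $2$ and have variance at most $1$. Cut them into at most $P$ consecutive segments with total variance in $[V,V+1)$, followed by one with variance below $V$.

By Kolmogorov's inequality, the partial sums within a segment stay in $[-3\sqrt V,3\sqrt V]$ with probability at least $3/4$. The Berry--Esseen inequality holds with constant less than $1$~\cite{shevtsova10}. Hence the sum over a full segment is nonnegative with probability at least $\frac12-2/\sqrt V\ge\frac38$, and likewise nonpositive.

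Given the past, each full segment therefore has probability at least $1/8$ of staying in this range and having a sum of sign opposite to the running total. For the last segment, we only require the range. On these events, the running total is at most $3\sqrt V$ in absolute value after each full segment, and at most $6\sqrt V$ throughout. Divide by $\sqrt N$.
\end{proof}

The next lemma is the main step. It shows that $\nu$ dominates the weights of all Lipschitz costs at once. Comparing a Gibbs law with tilted product laws is the theme of~\cite{chatterjeedembo16,eldan18,austin19}, and the trade-off between a shift and a small ball is familiar for Gaussian measures~\cite{kll94}. The second half of the proof is the regret bound for Gaussian process priors of~\cite{skf08}.

\begin{lemma}\label{lem:dom}
Let $N\ge256J$ and $A\ge1$. Suppose that $\tilde F:\calZ\to\Rset$ is Lipschitz with respect to $\|\cdot\|_W$ with constant $L:=AJ^{3/2}$. Then the law $\tilde\omega\propto\mu e^{-\tilde F}$ satisfies $\tilde\omega(z)\le e^{CA^2J}\nu(z)$ for every $z\in\calZ$.
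\end{lemma}

\begin{proof}
Fix $z$. Let $\beta$ maximize $\log\mu_\beta(z)$ over the ball $\|\beta\|_*\le L$, and put $v:=\tanh\beta$. The gradient of the objective at $\beta$ is $z-v$, so $\beta$ also maximizes $\ip\cdot{z-v}$ over the ball. That is, $\ip\beta{z-v}=L\|z-v\|_W$. For every $z'\in\calZ$, it follows that
\begin{align*}
\tilde F(z')-\tilde F(z)&\le L\|z'-v\|_W+\ip\beta{z-v}\\
&\le2L\|z'-v\|_W+\ip\beta{z-z'}.
\end{align*}
Equivalently,
\begin{equation*}
\frac{\tilde\omega(z')}{\tilde\omega(z)}\ge\frac{\mu_\beta(z')}{\mu_\beta(z)}\,e^{-2L\|z'-v\|_W}.
\end{equation*}
Sum over the $z'$ in the event of Lemma~\ref{lem:tube} with $P=J$, on which $\|z'-v\|_W\le6\sqrt{2m/J}$. This gives
\begin{equation}\label{eq:envelope}
\tilde\omega(z)\le8^{m(J+1)}e^{12\sqrt{2m}AJ}\mu_\beta(z).
\end{equation}

It remains to compare $\mu_\beta(z)$ with $\nu(z)$. Shift the Gaussian variable in~\eqref{eq:nu} by $\beta$ and apply~\eqref{eq:tilt}. For a linear function $l$,
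\begin{align}
\nu(z)&\ge\mu_\beta(z)\,e^{-\|\beta\|_*^2/(2J^2)}\,\E_\gamma e^{l(\gamma)-|\gamma|^2/2}\notag\\
&\ge\mu_\beta(z)\,e^{-A^2J/2}\det(I+\Sigma)^{-m/2},\label{eq:mixture}
\end{align}
where $\Sigma$ is the covariance of one channel of $\gamma$. The second step uses the symmetry of $\gamma$ and $\cosh l\ge1$.

Write $\Sigma=(J^2/N)\ind\ind^{\!\top}+\Sigma'$, where $\Sigma'$ is the covariance of the walk started at zero. The matrix determinant lemma gives $\det(I+\Sigma)\le(1+J^2)\det(I+\Sigma')$. The Kalman filter for this walk observed in unit noise gives $\det(I+\Sigma')=\prod_{k<N}(1+p_k)$, where
\begin{equation*}
p_0=0,\qquad p_{k+1}=p_k/(1+p_k)+(J/N)^2.
\end{equation*}
By induction, $p_k\le2J/N$, so $\det(I+\Sigma)\le e^{3J}$. Combining~\eqref{eq:envelope} and~\eqref{eq:mixture} proves the claim.
\end{proof}

When $G$ depends on the state, the trajectory need not be a uniformly Lipschitz function of the noise path. It nearly is, outside a set that is too small to carry weight. This is a quantitative form of a standard step in small-noise large deviations~\cite[Sec.~5.6]{dembozeitouni}.

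For an integer $P\le N$, split time into blocks at $k_p:=\lfloor pN/P\rfloor$. The block lengths lie between $N/(2P)$ and $2N/P$. Let $\hat k$ be the largest $k_p\le k$, and define the \emph{energy} of a sequence $X_0,\ldots,X_N$ by
\begin{equation*}
\calE(X):=P\sum_{p<P}\ \max_{k_p\le k\le k_{p+1}}|X_k-X_{k_p}|^2.
\end{equation*}
Then $\max_k|X_k-X_0|^2\le\calE(X)$ and
\begin{equation}\label{eq:osc}
\tfrac1N\textstyle\sum_{k<N}|X_k-X_{\hat k}|^2\le2\calE(X)/P^2.
\end{equation}
The left side of~\eqref{eq:osc} vanishes if $P=N$.

\begin{lemma}\label{lem:plant}
Under Assumption~\ref{as:lip}, there is a set $\calZ_0\subseteq\calZ$ with $\mu(\calZ_0^c)\le10^{-3}e^{-1/\lambda}a$ such that, for all $z,z'\in\calZ_0$,
\begin{equation*}
|S(z)-S(z')|\le C\bigl(\lambda+\sqrt\lambda\,\|z-z'\|_W\bigr)^s.
\end{equation*}
\end{lemma}

\begin{proof}
Take $P:=\min\{N,\lceil1/\lambda\rceil\}$, so that the left side of~\eqref{eq:osc} is at most $2\lambda^2\calE(X)$. With $\Delta w_j:=w_{j+1}-w_j$, define the martingales
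\begin{align*}
Y_k&:=\bigl(w_k,\ \textstyle\sum_{j<k}G(x_j)\Delta w_j\bigr),\\
R_k&:=\textstyle\sum_{j<k}\bigl(G(x_j)-G(x_{\hat\jmath})\bigr)\Delta w_j.
\end{align*}
By~\eqref{eq:mart}, the largest displacement $U$ of $Y$ within a block satisfies $\E e^{cPU^2/\lambda}\le3$ conditionally on the past. Hence $\mu(\calE(Y)>C_1)\le3^Pe^{-cC_1/\lambda}$.

If $\calE(Y)\le C_1$, then Gronwall's inequality gives $|x_k|\le C$, so $|f(x_k)|\le C$ and $\calE(x)\le C$. Moreover,
\begin{equation*}
\tfrac{m\lambda}{N}\textstyle\sum_j\|G(x_j)-G(x_{\hat\jmath})\|^2\le C\lambda^3.
\end{equation*}
By~\eqref{eq:mart}, the event that $\calE(Y)\le C_1$ and $\max_k|R_k|>C_2\lambda$ has probability at most $2e^{-cC_2^2/\lambda}$. Let $\calZ_0$ be the set on which $\calE(Y)\le C_1$ and $\max_k|R_k|\le C_2\lambda$. By~\eqref{eq:alow} and $P\le2/\lambda$, it has the stated measure if $C_1$ and then $C_2$ are large enough.

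Write $X_p:=x_{k_p}$, $t_p:=(k_{p+1}-k_p)/N$, and $\delta_p:=w_{k_{p+1}}-w_{k_p}$. On $\calZ_0$, freezing $f$ and $G$ on each block gives
\begin{equation}\label{eq:coarse}
X_p=\textstyle\sum_{i<p}\bigl(t_if(X_i)+G(X_i)\delta_i\bigr)+O(\lambda).
\end{equation}
Now let $z,z'\in\calZ_0$, and mark the quantities of $z'$ by primes. Put $\eta:=\lambda+\sqrt\lambda\|z-z'\|_W$ and $d_p:=w_{k_p}-w'_{k_p}$. Then $|d_P|\le\eta$, and~\eqref{eq:osc} for $w$ and $w'$ gives $\sum_{p\le P}|d_p|^2\le CP\eta^2$. Since $\sum_i|X'_{i+1}-X'_i|^2\le C/P$, summation by parts and the Cauchy--Schwarz inequality give
\begin{equation*}
\bigl|\textstyle\sum_{i<p}G(X_i')(d_{i+1}-d_i)\bigr|\le M|d_p|+C\eta.
\end{equation*}
Subtract the two versions of~\eqref{eq:coarse}. With $\alpha_i:=M(t_i+|\delta_i|)$,
\begin{equation*}
|X_p-X_p'|\le M|d_p|+C\eta+\textstyle\sum_{i<p}\alpha_i|X_i-X_i'|.
\end{equation*}
As $\sum_i\alpha_i^2\le C/P$, we have $\sum_i\alpha_i\le C$ and $\sum_i\alpha_i|d_i|\le C\eta$. Gronwall's inequality therefore gives $|X_p-X_p'|\le M|d_p|+C\eta$. With~\eqref{eq:osc} for $x$ and $x'$, we obtain
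\begin{equation*}
|x_N-x_N'|^2+\tfrac1N\textstyle\sum_{k<N}|x_k-x_k'|^2\le C\eta^2.
\end{equation*}
Both trajectories are bounded by $C$, so (A2) and Jensen's inequality give $|S(z)-S(z')|\le C\eta^s$.
\end{proof}

Lemmas~\ref{lem:dom} and~\ref{lem:plant} together bound the number of queries.

\begin{theorem}[Plant-independent sampling]\label{thm:upper}
Let $0<\lambda\le1$, $N\ge256J$, and $e^{-1/\lambda}\le\eps\le1$. For every plant that satisfies Assumption~\ref{as:lip}, the estimator~\eqref{eq:est} with the law~\eqref{eq:nu} solves Problem~\ref{prob:update} with
\begin{equation*}
K=\bigl\lceil e^{CJ}/\eps^2\bigr\rceil
\end{equation*}
nonadaptive classical queries. A quantum algorithm solves it with at most $e^{CJ}/\eps$ queries. Both query only sign sequences.
\end{theorem}

\begin{proof}
Let $\calZ_0$ be as in Lemma~\ref{lem:plant}. Since $F\ge0$, we have $\omega(\calZ_0^c)\le\mu(\calZ_0^c)/a\le\eps/1000$.

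Put $\delta:=\sqrt{\lambda/J}\ge\lambda$. By~\eqref{eq:J}, every $\eta\ge0$ satisfies $\eta^s\le\delta^s(1+\eta/\delta)=\lambda J(1+\eta/\delta)$. Lemma~\ref{lem:plant} thus gives a constant $A\ge1$ such that
\begin{equation*}
|F(z)-F(z')|\le AJ+AJ^{3/2}\|z-z'\|_W,\qquad z,z'\in\calZ_0.
\end{equation*}
Define, on all of $\calZ$,
\begin{equation*}
\tilde F(z):=\min_{z'\in\calZ_0}\bigl\{F(z')+AJ^{3/2}\|z-z'\|_W\bigr\}.
\end{equation*}
This function is nonnegative and satisfies the hypothesis of Lemma~\ref{lem:dom}, and $F-AJ\le\tilde F\le F$ on $\calZ_0$. Hence $\E_\mu e^{-\tilde F}\le e^{AJ}a+\mu(\calZ_0^c)\le2e^{AJ}a$. It follows that, with $B:=e^{CJ}$,
\begin{equation}\label{eq:pointwise}
\omega(z)\le2e^{AJ}\tilde\omega(z)\le B\,\nu(z),\qquad z\in\calZ_0.
\end{equation}
Lemma~\ref{lem:is} now proves the classical claim.

The quantum algorithm first runs the classical one with $\eps=1$ to get $\hat a\in[\frac34a,\frac54a]$. By~\eqref{eq:pointwise}, the weight $\tilde r:=\min\{1,r/(2B\hat a)\}$ is not truncated on $\calZ_0$. Prepare $\sum_z\sqrt{\nu(z)}|z\rangle$, which takes no queries. Then encode $\E_\nu\tilde r$ and $\E_\nu[\tilde r\,\ind\{z_{0,i}=1\}]$ as output probabilities by a controlled rotation, as in~\cite{dastanaka}.

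Amplitude estimation finds an output probability to within $\theta$ with $O(1/\theta)$ calls and success probability at least $8/\pi^2$~\cite[Thm.~12]{bhmt02}. Take $\theta=\eps/(50B)$, and use medians so that all $m+1$ estimates succeed with probability $0.9$. After multiplication by the common factor $2B\hat a/a$, they are within $\eps/20+\eps/1000$ of $1$ and of $\omega(z_{0,i}=1)$, respectively. Their ratios therefore determine $\E_\omega z_{0,i}=2\omega(z_{0,i}=1)-1$ to within $\eps$.
\end{proof}

If $N<256J$, then $D\le e^{CJ}$, and evaluating all sign sequences meets the same bounds.

\begin{remark}\label{rem:gauss}
The classical bound also holds for the Gaussian perturbations of standard MPPI, with $N\ge256J$. Take $\mu_\beta=\mathcal N(\beta,I)$, and replace $\tanh\beta$ by $\beta$, sums over $z$ by integrals, and the minimum in $\tilde F$ by an infimum. Symmetry replaces the Berry--Esseen inequality in Lemma~\ref{lem:tube}, and~\eqref{eq:mart} holds because $\E\cosh(\theta|z_k|)\le e^{m\theta^2/2}$. The perturbation is then white noise plus a random walk, and scalar Kalman filters evaluate $\nu$ in $O(N)$ operations.
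\end{remark}

\subsection{Quantum lower bound}\label{sec:lower}

We next construct plants that must choose between two directions of equal cost. The choice is decided by a narrow tube of slightly lower cost that is hidden on one side.

\begin{theorem}[Quantum query lower bound]\label{thm:lower}
Let $\lambda\le c$ and $N\ge1/\lambda$. There is a family of plants that satisfy Assumption~\ref{as:lip}, with $n=3$, constant $G$, and $|u_{0,1}|\ge1/4$, for which the following holds. Every quantum algorithm that finds the sign of $u_{0,1}$ with probability at least $2/3$ on each member makes at least $e^{cJ}$ queries to $S$. This remains true if it may query real-valued input sequences.
\end{theorem}

\begin{proof}
Only the first input is used, so let $m=1$. Let $P\le J$ be a positive integer of order $J$, to be fixed below, and put $\rho:=6\sqrt{\lambda/P}$. The terms $o(1)$ refer to $\lambda\to0$. Note that $P/N\le\lambda J=o(1)$.

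\emph{Plants:} Let $\mu_\pm$ be the laws with constant bias $\pm1/\sqrt{\lambda N}$, so that $\mu_\pm\propto\mu e^{\pm w_N/\lambda}$. Under them, $w_k$ has mean $\pm\bar vk/N$, where
\begin{equation*}
\bar v:=\sqrt{\lambda N}\tanh\bigl(1/\sqrt{\lambda N}\bigr)\in[3/4,1].
\end{equation*}
Split $[2/3,1]$ into $P$ equal intervals, and let $\tau_j$ be the tent function of height $1$ on the $j$th. By the Gilbert--Varshamov bound, there is a set $\calK\subseteq\{0,1\}^P$ of at least $e^{P/8}$ words with pairwise Hamming distance at least $P/4$. For $b\in\{\pm1\}$ and $\kappa\in\calK$, let
\begin{equation*}
h(t):=b\bar vt+100\rho\textstyle\sum_j\kappa_j\tau_j(t).
\end{equation*}
Its slope is at most $1+o(1)$ in absolute value. Let $\chi$ be $0$ up to time $1/3$, $1$ from time $2/3$ on, and linear in between. The plant for $(b,\kappa)$ has state $(t,\xi,y)$, gain $G=(0,1,0)^{\!\top}$, running cost $q=0$, and
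\begin{align*}
f&=\bigl(1,\ 0,\ \chi(t)\min\{|\xi-h(t)|,1\}\bigr)^{\!\top},\\
\phi&=(2-|\xi|)_++\bigl(\min\{(y-\rho)_+,\rho\}\bigr)^s.
\end{align*}
It satisfies Assumption~\ref{as:lip} with $M=10$. Along a trajectory, $\xi_k=w_k$ and
\begin{equation*}
y_N=d(w,h):=\tfrac1N\textstyle\sum_{k<N}\chi(\tfrac kN)\min\{|w_k-h(\tfrac kN)|,1\},
\end{equation*}
where $d$ is a pseudometric on paths. Call the set of real input sequences with $d(w,h)<2\rho$ the \emph{well} of the plant. Outside it, $S$ equals $S_0:=(2-|w_N|)_++\rho^s$, which does not depend on $(b,\kappa)$.

Each tent has area $1/(6P)$, and the Riemann sums above have error $O(\rho P/N)=o(\rho)$ for a difference of tents. Two paths $h$ with the same $b$ are thus at distance at least $(100/24-o(1))\rho\ge4\rho$. Two with different $b$ are at distance at least $1/4$. The wells are therefore disjoint.

\emph{Probability of the well:} Let the \emph{core} be the set of sign sequences with $|w_k-h(k/N)|\le\rho$ for all $k$. Choose $\beta$ so that $w_k$ has mean $h(k/N)$ under $\mu_\beta$. The means of the signs under $\mu_b$ are at most $\tanh1$ in absolute value, and those under $\mu_\beta$ differ from them by $O(\sqrt{P/N})=o(1)$. Hence $\beta$ exists, and $\mu_b=\mu_{\beta+\gamma}$ with $|\gamma|^2\le CP$.

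By Lemma~\ref{lem:tube}, the core has $\mu_\beta$-probability at least $8^{-(P+1)}$. By Hoeffding's inequality, the event $\ip\gamma{z-\tanh\beta}<-CP$ has at most half this probability if $C$ is large. Now~\eqref{eq:tilt} gives $\mu_b(\text{core})\ge e^{-C_3P}$ for an absolute constant $C_3\ge1$. We fix $P:=\lfloor J/(2C_3)\rfloor$, so that $\mu_b(\text{core})\ge e^{-J/2}$.

\emph{The update:} Put $\Gamma:=\rho^s/\lambda$, which is at least $J$ by~\eqref{eq:J}. We can write $\omega=\psi\cdot(\mu_++\mu_-)/Z$ with a normalizing constant $Z$ and
\begin{equation*}
\psi:=\frac{e^{\min\{|w_N|,2\}/\lambda}}{2\cosh(w_N/\lambda)}\,e^{(S_0-S)/\lambda}.
\end{equation*}
Here $\psi\le1$ outside the well, $\psi\le e^\Gamma$ everywhere, and $\psi\ge e^\Gamma/2$ on the core. Thus $Z\ge\frac12e^{\Gamma-J/2}$.

Let $k^\circ:=\lfloor N/3\rfloor$. Under either law $\mu_\pm$, Hoeffding's maximal inequality keeps $w$ within $1/10$ of its mean, except with probability $2e^{-1/(200\lambda)}$. Under $\mu_b$, this event implies $bw_{k^\circ}\ge1/10$. Under $\mu_{-b}$, it implies that $z$ is outside the well. Let $E$ be the set of $z$ that are outside the well or have $bw_{k^\circ}<1/10$. We bound the parts of $E$ outside and inside the well separately, the latter by the Cauchy--Schwarz inequality:
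\begin{align*}
\E_\omega\bigl[(1+|w_{k^\circ}|)\ind_E\bigr]&\le\frac CZ\bigl(1+e^{\Gamma-1/(400\lambda)}\bigr)\\
&\le Ce^{-J/2}+Ce^{J/2-1/(400\lambda)}=o(1).
\end{align*}
Hence $b\,\E_\omega w_{k^\circ}\ge1/10-o(1)$. The cost depends on the first $k^\circ$ signs only through their sum, so they have equal means under $\omega$. Therefore $u_0=(N/k^\circ)\E_\omega w_{k^\circ}$, and $bu_0\ge1/4$.

\emph{Queries:} We use the hybrid argument of~\cite{bbbv97}. For an algorithm with $Q$ queries to $S_0$ and any $K$ disjoint sets of inputs, there is one set on which changing the oracle moves the final state by at most $2Q/\sqrt K$. Apply this to the wells with $b=1$ and to those with $b=-1$. We obtain two plants whose updates have opposite signs and whose final states are within $4Q/\sqrt{|\calK|}$ of each other. Success requires a distance of at least $1/3$, so $Q\ge e^{P/16}/12\ge e^{cJ}$.
\end{proof}

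\begin{corollary}\label{cor:law}
Let $\lambda\le c$, $N\ge1/\lambda$, and $e^{-J}\le\eps\le1/(5\sqrt{\lambda N})$. Over the plants of Assumption~\ref{as:lip}, the worst-case randomized and quantum query complexities of Problem~\ref{prob:update} are both
\begin{equation*}
\exp\Bigl(\Theta\bigl(\lambda^{-\frac{2-s}{2+s}}\bigr)\Bigr),
\end{equation*}
which is $\exp(\Theta(\lambda^{-1/3}))$ for $s=1$.
\end{corollary}

\begin{proof}
We have $\eps\ge e^{-1/\lambda}$ and $\eps^{-2}\le e^{2J}$, so Theorem~\ref{thm:upper} gives the upper bound. An error of at most $1/5$ determines the sign in Theorem~\ref{thm:lower}.
\end{proof}

In this range, the worst-case quantum speedup is at most polynomial. As $s\to0$, the exponent $(2-s)/(2+s)$ tends to $1$, which is the rate of the bounds for unstructured costs.

\subsection{Smooth plants}\label{sec:smooth}

The well in Theorem~\ref{thm:lower} relies on corners in $f$ and $\phi$. Without corners, and with a constant gain, the dependence on $a'$ can be removed altogether.

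\begin{assumption}\label{as:smooth}
Assumption~\ref{as:lip} holds with $s=1$, the gain $G$ is constant, and $Df$, $\nabla q$, and $\nabla\phi$ exist and are $M$-Lipschitz.
\end{assumption}

The algorithm enumerates a few block sums of the input and optimizes over the remaining directions. A similar division into low-rank and small parts is used for Ising models in~\cite{klr22}.

\begin{theorem}[Polynomial query complexity]\label{thm:smooth}
Let $0<\lambda\le1$ and $e^{-1/\lambda}\le\eps\le1$. Under Assumption~\ref{as:smooth}, an adaptive classical algorithm solves Problem~\ref{prob:update} with at most $(N+1)^C/\eps^2$ queries to real-valued input sequences.
\end{theorem}

\begin{proof}
Let $\calB$ be the convex set of $v\in[-1,1]^{mN}$ with $\max_k|w_k(v)|\le C_4$, and let $\calZ_0:=\calZ\cap\calB$. By~\eqref{eq:mart} and~\eqref{eq:alow}, $\omega(\calZ_0^c)\le\eps/1000$ if $C_4$ is large.

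\emph{Linearization:} Let $v\in\calB$, $\zeta\in\Rset^{mN}$, and $e_k:=x_k(v+\zeta)-x_k(v)$. Since $G$ is constant, Gronwall's inequality gives $|e_k|\le M|w_k(\zeta)|+C\sqrt\lambda\|\zeta\|_W$. A second application shows that $e_k$ differs from its linearization in $\zeta$ by at most $\frac CN\sum_{j<N}|e_j|^2\le C\lambda\|\zeta\|_W^2$. The gradients of $q$ and $\phi$ are Lipschitz, and they are bounded along $x(v)$. Hence, for a constant $A\ge1$,
\begin{equation}\label{eq:taylor}
|F(v+\zeta)-F(v)-\ip{\nabla F(v)}\zeta|\le A\|\zeta\|_W^2.
\end{equation}
Use $P:=\lceil8\sqrt{mA}\rceil$ blocks. If $N<P$, we simply evaluate all sign sequences. If $\zeta$ sums to zero on every block, then $W_{k_p}(\zeta)=0$ for all $p$. Thus~\eqref{eq:osc} and $\calE(W(\zeta))\le2|\zeta|^2$ give
\begin{equation}\label{eq:high}
A\|\zeta\|_W^2\le\calE(W(\zeta))/(32m)\le|\zeta|^2/4.
\end{equation}

\emph{Algorithm:} Let $\mu^v$ be the product law on $\calZ$ with mean $v$, and let $I(v)$ be its relative entropy with respect to $\mu$. The function $I$ is $1$-strongly convex. Put $\Psi:=F+I$. The vector $\sigma$ of block sums of a sign sequence takes at most $H:=(N+1)^{mP}$ values. Let $\calB_\sigma$ be the part of $\calB$ with block sums $\sigma$.

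For each nonempty $\calB_\sigma$, start from any $v\in\calB_\sigma$. With $mN+1$ queries, compute a finite-difference gradient $\gamma$ with $\|\gamma-\nabla F(v)\|_1\le1/2$, which~\eqref{eq:taylor} permits. Then set
\begin{equation*}
v^+:=\arg\min_{v'\in\calB_\sigma}\bigl\{\ip\gamma{v'}+I(v')\bigr\}.
\end{equation*}
If $|v^+-v|^2\le8$, stop with $v_\sigma:=v^+$. Otherwise, repeat from $v^+$. Finally, apply~\eqref{eq:est} with $\nu$ replaced by the uniform mixture $\nu'$ of the laws $\mu^{v_\sigma}$.

\emph{Number of iterations:} For all $v'\in\calB_\sigma$,
\begin{equation}\label{eq:model}
|F(v')-F(v)-\ip\gamma{v'-v}|\le1+A\|v'-v\|_W^2.
\end{equation}
By~\eqref{eq:high}, the right side is at most $1+mN$. The first iteration therefore brings $\Psi$ within $2+2mN$ of its minimum on $\calB_\sigma$. Strong convexity,~\eqref{eq:high}, and~\eqref{eq:model} also give $\Psi(v^+)\le\Psi(v)-\frac14|v^+-v|^2+1$. Each iteration but the last lowers $\Psi$ by at least $1$, so there are $O(N)$ iterations.

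\emph{Weights:} Consider the last iteration and $z\in\calZ\cap\calB_\sigma$. An entry of $v^+$ that equals $\pm1$ is constant on $\calB_\sigma$, because $I$ has infinite slope there. Omitting such entries from $\nabla I$, the optimality of $v^+$ gives
\begin{align*}
\log\frac{\mu^{v^+}(z)}{\mu(z)}&=I(v^+)+\ip{\nabla I(v^+)}{z-v^+}\\
&\ge I(v^+)-\ip\gamma{z-v^+}.
\end{align*}
Applying~\eqref{eq:model} to $z$ and to $v^+$, with $A\|v^+-v\|_W^2\le2$, gives
\begin{equation*}
F(z)\ge F(v^+)+\ip\gamma{z-v^+}-8-2A\|z-v^+\|_W^2.
\end{equation*}
Jensen's inequality and~\eqref{eq:taylor} give
\begin{equation*}
-\log a\le I(v^+)+\E_{\mu^{v^+}}F\le\Psi(v^+)+2mA.
\end{equation*}
These three bounds and~\eqref{eq:high} combine to
\begin{equation*}
\omega(z)\le C\mu^{v_\sigma}(z)\exp\bigl(\calE(W(z-v_\sigma))/(16m)\bigr).
\end{equation*}
Under $\mu^{v_\sigma}$, the blocks are independent. By Hoeffding's maximal inequality, the largest displacement of $W(z-v_\sigma)$ within a block exceeds $t$ with probability at most $2me^{-Pt^2/(4m)}$. Hence $\E e^{\calE/(8m)}\le(2m+1)^P\le C$. Since $\nu'\ge\mu^{v_\sigma}/H$, summing over $\sigma$ gives $\sum_{z\in\calZ_0}\omega(z)^2/\nu'(z)\le CH^2$. By Lemma~\ref{lem:is}, the total number of queries is $O(HN^2+H^2/\eps^2)$.
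\end{proof}

\section{Examples}\label{sec:examples}

We now apply the bounds to three kinds of plants and compare them with the crossover condition of~\cite{dastanaka}, which takes $\min\{D,1/(\eps^2a')\}$ as the classical cost.

\emph{Scalar integrator:} In the example of Remark~\ref{rem:rare}, let $1/\eps$ be polynomial in $1/\lambda$. Amplitude estimation on uniform signs uses at least of order $e^{1/(4\lambda)}$ queries, whereas Theorem~\ref{thm:upper} uses $e^{O(\lambda^{-1/3})}$ classical ones. For small $\lambda$, the classical method needs fewer queries, before any overhead of a quantum query is counted.

\emph{Unicycle:} The model $\dot x=(u_1\cos x_3,u_1\sin x_3,u_2)$ has a bounded, Lipschitz, state-dependent gain. Costs built from the distance to a goal and hinge penalties on the distance to obstacles are Lipschitz, but in general neither smooth nor convex. Theorem~\ref{thm:upper} applies with $s=1$, for any shape of the obstacles.

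\emph{Examples of~\cite{dastanaka}:} The planar integrator with a Gaussian obstacle penalty and the pendulum have constant gain, and their dynamics and costs have bounded second derivatives. On any fixed horizon, both satisfy Assumption~\ref{as:smooth} for a suitable $M$. By Theorem~\ref{thm:smooth}, their classical cost is then polynomial in $\log D$ and $1/\eps$ for $\eps\ge e^{-1/\lambda}$, however small $a'$ is.

These comparisons are asymptotic, and our constants grow quickly with $M$ and hence with the horizon. They do not contradict the numerical crossover in~\cite{dastanaka}, which is computed at $\lambda=1$ with a horizon that grows with $N$.

\section{Conclusion}\label{sec:conclusion}

For Lipschitz plants with bounded gain on a fixed horizon, and in the range of Corollary~\ref{cor:law}, the MPPI update takes $\exp(\Theta(\lambda^{-1/3}))$ cost queries in the worst case, for classical and for quantum algorithms. A random-walk bias that ignores the plant attains this order. For smooth plants with constant gain, adaptive sampling with real-valued queries needs only polynomially many. Open questions include the constants in the exponent, which determine the exact quantum speedup, the rates between Lipschitz and smooth plants, and the sharp dependence on the horizon.

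\end{document}
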